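\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem*{kTh}{Key-Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}_0}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wad}{w^{\mathrm{ad}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\dI}{\partial I_{[-1,1]}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dv}{div}
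\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
\textbf{\Large Optimality conditions and regularity in the control of time-continuous singular Allen--Cahn equations in arbitrary dimension}\footnote{AMS Subject Classification: 35K67, 35K86, 49J40, 49K20, 49N60.\\
Keywords: optimal control, Allen--Cahn equation, total variation, double obstacle, strong stationarity, facets.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We study a quadratic tracking problem, with unconstrained distributed control, for an Allen--Cahn equation whose energy contains the total variation, a Dirichlet integral and a double obstacle potential. For the one-dimensional time-discrete version, Kubota showed that some optimal control satisfies an adjoint equation where the gradient of the state is nonzero. We treat the time-continuous equation on a bounded Lipschitz domain of any dimension $N$. Every locally optimal control satisfies a system of strong stationarity type, consisting of pointwise complementarity relations for the adjoint state and an inequality for the multiplier on an explicit cone of test functions. If the target belongs to $L^2\cap L^r$ with $r>1+N/2$, then the control is bounded, the state is Lipschitz in time away from $t=0$, and the adjoint equation holds on the open set where the gradient of the state is nonzero. For $N=1$ we also identify the control on the facets and derive a free boundary condition at the edges of extremal facets. For the one-dimensional time-discrete problem with small step size, we obtain a system that is equivalent to the nonnegativity of all directional derivatives of the cost.

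\section*{Introduction}

Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, let $T,\nu>0$, and put $Q:=(0,T)\times\Omega$. We consider the state equation
\begin{equation}\label{AC}
\partial_t w-\dv\Bigl(\frac{\nabla w}{|\nabla w|}+\nu^2\nabla w\Bigr)+\dI(w)+g(w)\ni u\ \text{ in }Q,\qquad w(0)=w_0,
\end{equation}
with zero flux through $\partial\Omega$. Here $w$ is a solid-liquid order parameter, $u$ is the relative temperature, $g$ is a $C^1$-function, and $I_{[-1,1]}$ is the indicator function of $[-1,1]$. Given $M_w\ge0$ and a target $\wad$, the control problem is the following.
\begin{description}
\item[\textmd{(OP):}] minimize
\begin{equation}\label{J}
\cJ(u):=\frac{M_w}{2}|w-\wad|_{L^2(Q)}^2+\frac12|u|_{L^2(Q)}^2
\end{equation}
over $u\in L^2(Q)$, where $w$ solves \eqref{AC}.
\end{description}
In \cite{K}, a constant $M_u$ multiplies both the forcing term and the control cost. Any $M_u>0$ is reduced to $M_u=1$ by passing to $M_uu$ and $M_u\cJ$. For $M_u=0$ the control has no effect.

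Ohtsuka, Shirakawa and Yamazaki \cite{OSY1,OSY2} derived optimality conditions for one-dimensional problems of this kind by regularizing the two singular terms. In the limit, these terms leave a distribution $\zeta$ in the adjoint equation. Limiting conditions for related grain boundary systems in higher dimensions are given in \cite{AKSY}. The value of such a condition depends on what is known about $\zeta$.

Kubota \cite{K} raised the problem of describing $\zeta$ for \eqref{AC} with $N=1$, expecting it to be carried by the set $\{\partial_xw=0\}$. He confirmed this for the implicit time-discretization: by \cite[Main Theorem 5]{K}, there exists an optimal control whose multiplier vanishes outside that set. This leaves open the time-continuous problem, higher dimensions, the remaining optimal controls, and the conditions that hold on the set $\{\nabla w=0\}$ itself.

For obstacle problems, the conditions on the singular set are those of strong stationarity, due to Mignot and Puel \cite{M,MP}. Christof \cite{C} proved a parabolic version, and Blomeyer and Christof \cite{BC} recently established directional differentiability for the bilateral parabolic obstacle problem. For variational inequalities of the second kind, De los Reyes and Meyer \cite{DM} treat an elliptic problem under structural assumptions, and \cite{D} treats a finite-dimensional total variation. None of these results covers \eqref{AC}.

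Our results are summarized as follows.
\begin{description}
\item[Main Theorem \ref{T1}:] For every $N$ and every locally optimal control of (OP), the adjoint state satisfies complementarity relations on $\{\nabla w=0\}$ and $\{|w|=1\}$, and $\zeta$ satisfies an inequality on an explicit cone of test functions.
\item[Main Theorem \ref{T2}:] Locally optimal controls select the minimal section of the subdifferential of the energy, and their states gain regularity for $t>0$. If $\wad\in L^r(Q)$ with $r>1+N/2$, then $\{\nabla w\ne0\}$ is open and the linearized adjoint equation holds there.
\item[Main Theorem \ref{T3}:] For $N=1$, one has $\spt\zeta\subset\{\partial_xw=0\}$, as expected in \cite{K}. The control is given on the facets by an explicit formula, and a free boundary condition holds at the edges of extremal facets.
\item[Main Theorem \ref{T4}:] In the one-dimensional time-discrete setting of \cite{K}, strong stationarity is equivalent to the nonnegativity of all directional derivatives of the cost.
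\end{description}
No assumption is made on the structure of the singular sets. In continuous time we prove necessity only, and we do not claim a converse as in Main Theorem \ref{T4}.

The continuous-time proofs use neither regularized control problems nor differentiability of the control-to-state map. They rest on two arguments. The first, our Key-Theorem, tests optimality against approximate solutions of \eqref{AC}, whose error is measured by a duality gap. Error bounds of this type are familiar from a posteriori analysis \cite{R,AKK}. The second constructs competitors by solving \eqref{AC} in reversed time. It uses De Giorgi's expansion of the squared residual of a gradient flow; see \cite{PS} for its role in optimal control and \cite{ABB} for the associated action functional.

Sections 1 and 2 contain notation and auxiliary results, and Section 3 contains the statements. The Key-Theorem is proved in Section 4 and the Main Theorems in Sections 5--8.

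\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
We write $\one_A$ for the characteristic function of a set $A$, and $\Sgn$ for the subdifferential of the Euclidean norm. Thus $\varpi\in\Sgn(a)$ means that $|\varpi|\le1$ and $\varpi\cdot a=|a|$. For $k>0$ and $r\in\R$, put
\[
\cT_k(r):=\max\{-k,\min\{r,k\}\},\qquad \rho_k(r):=r-\cT_k(r).
\]
If $N=1$, then $\Omega=(-L,L)$. Only the values of $g$ on $[-1,1]$ matter, so we may assume $C_g:=\sup_\R|g'|<\infty$. We let $G$ be a primitive of $g$.

\medskip
\noindent\underline{\textbf{\textit{Function spaces.}}}
Put $X:=L^2(\Omega)$, $Y:=H^1(\Omega)$, and
\[
\sH:=L^2(Q),\quad \sV:=L^2(0,T;Y),\quad \sW:=\{\varphi\in\sV\mid\partial_t\varphi\in\sV^*,\ \varphi(0)=0\}.
\]
The embeddings $\sV\subset\sH\subset\sV^*$ are dense. All $L^2$ inner products are written $(\cdot,\cdot)$, and all duality pairings $\langle\cdot,\cdot\rangle$.

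\medskip
\noindent\underline{\textbf{\textit{Notations in convex analysis.}}}
Let $\Phi(z):=\int_\Omega\bigl(|\nabla z|+\frac{\nu^2}{2}|\nabla z|^2\bigr)dx$ for $z\in Y$. Define $\Psi:X\to[0,\infty]$ by $\Psi(z):=\Phi(z)$ if $z\in Y$ and $|z|\le1$, and $\Psi(z):=\infty$ otherwise. This function is proper, lower semicontinuous and convex. We put
\[
\sF(z):=\Psi(z)+\int_\Omega G(z)\,dx,\qquad \partial\sF(z):=\partial\Psi(z)+g(z),
\]
so that
\begin{equation}\label{semi}
\sF(z')\ge\sF(z)+(e,z'-z)-\tfrac{C_g}{2}|z'-z|_X^2\qquad\text{for }e\in\partial\sF(z),\ z'\in X.
\end{equation}
For $z\in D(\partial\Psi)$, the \emph{minimal section} $\partial^\circ\sF(z)$ is the unique element of least norm in $\partial\sF(z)$. Equation \eqref{AC} means $\partial_tw+\partial\sF(w)\ni u$ a.e.\ in $(0,T)$, with $w(0)=w_0$.

\section{Auxiliary results}

We first recall two known results.

\begin{prop}[{\cite[Theorem 3.6, Proposition 3.12, Lemma 3.3]{B}}]\label{P1}
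For $w_0\in D(\Psi)$ and $u\in\sH$, problem \eqref{AC} has a unique solution $w=S(u)\in H^1(0,T;X)\cap L^\infty(0,T;Y)$. The function $\sF(w)$ is absolutely continuous on $[0,T]$, and for a.e.\ $t$,
\begin{equation}\label{chain}
\frac{d}{dt}\sF(w(t))=(e,\partial_tw(t))\qquad\text{for every }e\in\partial\sF(w(t)).
\end{equation}
\end{prop}

\begin{prop}[{Tsubouchi \cite{T1}, \cite[Theorem 1.2]{T2}}]\label{P2}
Let $N\ge2$ and let $I$ be a bounded open interval. Suppose that $w\in H^1(I;X)\cap L^2(I;Y)$, that $\varpi$ is measurable with $\varpi\in\Sgn(\nabla w)$ a.e., and that $\partial_tw-\dv(\varpi+\nu^2\nabla w)\in L^\infty(I\times\Omega)$. Then $\nabla w$ is continuous in $I\times\Omega$.
\end{prop}

The next lemma is a decomposition of $\partial\Psi$ of a known type (compare the Key-Theorem of \cite{K}). We include a proof because we need the $L^\infty$-bound.

\begin{lem}\label{L1}
Let $I$ be a bounded interval and $w,\eta\in L^2(I;X)$. Then $\eta(t)\in\partial\Psi(w(t))$ for a.e.\ $t$ if and only if $w\in L^2(I;Y)$ and there are square integrable $\varpi$ and $\xi$ such that
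\begin{equation}\label{mult}
\begin{gathered}
\varpi\in\Sgn(\nabla w),\qquad\xi\in\dI(w)\qquad\text{a.e.},\\
(\eta,\psi)=(\varpi+\nu^2\nabla w,\nabla\psi)+(\xi,\psi)\qquad\text{for all }\psi\in L^2(I;Y).
\end{gathered}
\end{equation}
If $\eta$ is bounded, then $\xi$ can be chosen bounded. The same statements hold without the time variable.
\end{lem}

\begin{proof}
Sufficiency follows from the pointwise subgradient inequalities. For necessity, note that $\Psi(w(t))\le(\eta(t),w(t))$, so $w\in L^2(I;Y)$. Let $\|\cdot\|$ be the norm of $L^2(I\times\Omega)$ and $\hat\Phi:=\int_I\Phi\,dt$. For $\delta>0$, let $w_\delta$ minimize
\[
v\in L^2(I;Y)\mapsto\hat\Phi(v)+\tfrac1{2\delta}\|\rho_1(v)\|^2+\tfrac12\|v-w\|^2-(\eta,v),
\]
and put $\xi_\delta:=\rho_1(w_\delta)/\delta$. All terms are convex and continuous. The sum and chain rules for subdifferentials therefore give $\varpi_\delta\in\Sgn(\nabla w_\delta)$ with
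\[
(\varpi_\delta+\nu^2\nabla w_\delta,\nabla\psi)+(\xi_\delta+w_\delta-w,\psi)=(\eta,\psi)\qquad\text{for all }\psi\in L^2(I;Y).
\]
The function $\xi_\delta$ is a nondecreasing Lipschitz function of $w_\delta$, and $\xi_\delta(w_\delta-w)\ge0$. Hence $\psi=\xi_\delta$ gives $\|\xi_\delta\|\le\|\eta\|$. If $|\eta|\le k$, then $\psi=\rho_k(\xi_\delta)$ gives $|\xi_\delta|\le k$. Finally, $\psi=w_\delta-w$ gives
\begin{align*}
\hat\Phi(w_\delta)-\hat\Phi(w)+\tfrac{\nu^2}{2}\|\nabla(w_\delta-w)\|^2+\|w_\delta-w\|^2
&\le(\eta,\cT_1(w_\delta)-w)+\delta(\eta,\xi_\delta)\\
&\le\hat\Phi(w_\delta)-\hat\Phi(w)+\delta\|\eta\|^2,
\end{align*}
where we used $\eta\in\partial\Psi(w)$ and $\Psi(\cT_1(w_\delta))\le\Phi(w_\delta)$. Thus $w_\delta\to w$ in $L^2(I;Y)$. By the demiclosedness of maximal monotone graphs, any weak cluster point of $[\varpi_\delta,\xi_\delta]$ satisfies \eqref{mult}.
\end{proof}

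A \emph{multiplier pair} of a solution $w=S(u)$ is any pair $[\varpi,\xi]$ satisfying \eqref{mult} with $\eta=u-\partial_tw-g(w)$. It need not be unique.

\begin{lem}\label{L2}
Let $y$ be the difference of two solutions of the state equation on $[a,b]\subset[0,T]$, and let $h$ be the difference of their forcing terms.
\begin{enumerate}
\item[(i)] $|y|_{C([a,b];X)}\le C(|y(a)|_X+|h|_E)$, both for $E=L^2(a,b;Y^*)$ and for $E=L^1(a,b;X)$.
\item[(ii)] Let $y(a)=0$ and $m:=|h|_{L^1((a,b)\times\Omega)}$. Then $|y|_{L^\sigma((a,b)\times\Omega)}\le C_\sigma m$ for $1\le\sigma<1+2/N$. If $h=0$ on $(b-\theta,b)\subset(a,b)$, then also $|y(b)|_X\le C\theta^{-N/4}m$.
\end{enumerate}
The constants do not depend on the solutions or on $h$.
\end{lem}

\begin{proof}
By \eqref{mult} and monotonicity,
\begin{equation}\label{en}
\tfrac12\tfrac{d}{dt}|y|_X^2+\nu^2|\nabla y|_X^2\le C_g|y|_X^2+(h,y),
\end{equation}
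and (i) follows from Gronwall's lemma.

For (ii) we use the truncation method of Boccardo and Gallou\"et \cite{BG}. Let $\hat\cT_k$ be the primitive of $\cT_k$ vanishing at $0$. When we test with $\cT_k(y)$, both singular terms are nonnegative, so
\[
\int_\Omega\hat\cT_k(y(t))\,dx+\nu^2\int_a^t|\nabla\cT_k(y)|_X^2\,ds\le k\Bigl(m+C_g\int_a^t|y|_{L^1(\Omega)}\,ds\Bigr).
\]
Dividing by $k$, letting $k\downarrow0$ and applying Gronwall's lemma, we get $|y(t)|_{L^1(\Omega)}\le Cm$. Since $\hat\cT_k\ge\cT_k^2/2$, the norm of $\cT_k(y)$ in $L^\infty(a,b;X)\cap L^2(a,b;Y)$ is then at most $C\sqrt{km}$. This space embeds in $L^{2+4/N}((a,b)\times\Omega)$. Hence $\{|y|>k\}$ has measure at most $C(m/k)^{1+2/N}$, which proves the first estimate.

For the second, let $m>0$ and $A(t):=\exp(-2(C_g+\nu^2)t)\,|y(t)|_X^2$. Nash's inequality $|z|_X^{2+4/N}\le C|z|_Y^2|z|_{L^1(\Omega)}^{4/N}$ and \eqref{en} give $A'\le-c\,m^{-4/N}A^{1+2/N}$ on $(b-\theta,b)$. Therefore $A(b)\le Cm^2\theta^{-N/2}$.
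\end{proof}

Now let $N=1$ and $z\in D(\partial\Psi)$, and let $[\varpi,\xi]$ correspond to an element of $\partial\Psi(z)$. By \eqref{mult}, $\sigma:=\varpi+\nu^2\partial_xz$ belongs to $H^1_0(\Omega)$. Since $\varpi=\cT_1(\sigma)$ and $\nu^2\partial_xz=\rho_1(\sigma)$, we have $\varpi,\partial_xz\in H_0^1(\Omega)$, as in \cite{K}.

A \emph{facet} of $z$ is a connected component $F=[a,b]$ of $\{x\in\overline\Omega\mid\partial_xz(x)=0\}$. It may be a single point. Let $z_F$ be the value of $z$ on $F$, and put
\[
\kappa_F:=\varpi(a)-\varpi(b).
\]
An endpoint of $F$ in $\Omega$ is a limit, from outside $F$, of points with $\partial_xz\ne0$. By continuity, $\varpi=\pm1$ at that endpoint, and $z$ is monotone near it in the direction given by this sign. Hence $\kappa_F$ depends only on $z$. If $z<z_F$ (resp.\ $z>z_F$) just outside $F$, then $\kappa_F$ (resp.\ $-\kappa_F$) is the number of endpoints of $F$ in $\Omega$. Otherwise $\kappa_F=0$.

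We call $F$ \emph{extremal} if $\kappa_F\ne0$. Since $\kappa_F^2\le|F|\int_F|\partial_x\varpi|^2dx$, extremal facets have positive length and are finite in number. A point with $|z|=1$ lies in a facet $F$, and then either $F=\overline\Omega$ or $\kappa_Fz_F>0$. For a facet of positive length, define
\begin{equation}\label{Lam}
\Lambda_F:=\text{the element of least modulus in }\ \frac{\kappa_F}{|F|}+g(z_F)+\dI(z_F).
\end{equation}
The quotient $\kappa_F/|F|$ is the usual nonlocal curvature of a facet \cite{GGK}.

\begin{lem}\label{L3}
Let $N=1$ and $z\in D(\partial\Psi)$. Then $\partial^\circ\sF(z)=\Lambda_F$ on each facet $F$ of positive length. If $z$ is not constant, then $\partial^\circ\sF(z)=-\nu^2\partial_x^2z+g(z)$ a.e.\ outside the extremal facets.
\end{lem}

\begin{proof}
Write $e:=\partial^\circ\sF(z)=-\nu^2\partial_x^2z-\partial_x\varpi+\xi+g(z)$. Let $F$ be a facet of positive length. The mean value of $e$ over $F$ belongs to the set in \eqref{Lam}, so $\int_Fe^2dx\ge|F|\Lambda_F^2$. On $F$, replace $\varpi$ by its affine interpolant and $\xi$ by a suitable constant in $\dI(z_F)$. By Lemma \ref{L1}, this gives an element of $\partial\sF(z)$ that equals $\Lambda_F$ on $F$ and $e$ elsewhere. The minimal element is unique, so $e=\Lambda_F$ on $F$.

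Let $z$ be nonconstant. If $F$ is not extremal, then $|z_F|<1$ and $\Lambda_F=g(z_F)$. At the points of $\Omega$ outside all facets of positive length, we have $|\varpi|=1$ and $|z|<1$. Hence $\partial_x\varpi=\xi=0$ a.e.\ on this set, and the second assertion follows.
\end{proof}

\section{Main Theorems}

We use the following assumptions.
\begin{description}
\item[\textmd{(A1)}] $\Omega\subset\R^N$ is a bounded Lipschitz domain, $\nu>0$, $M_w\ge0$, $g\in C^1(\R)$, and $w_0\in Y$ with $|w_0|\le1$.
\item[\textmd{(A2)}] $\wad\in\sH$.
\item[\textmd{(A3)}] $\wad\in L^r(Q)$ for some $r>1+N/2$.
\end{description}
For $N=1$, (A3) follows from (A2).

\begin{defn}
A control is \emph{locally optimal} if it minimizes $\cJ$ on some neighborhood in $\sH$. A control $u$ is \emph{stationary} if
\[
\liminf_{\lambda\downarrow0}\lambda^{-1}\bigl(\cJ(u+\lambda h)-\cJ(u)\bigr)\ge0\qquad\text{for all }h\in\sH.
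\]
\end{defn}

Locally optimal controls are stationary. Optimal controls exist by the direct method. Indeed, by \eqref{chain}, $S$ maps bounded sets to bounded subsets of $H^1(0,T;X)\cap L^\infty(0,T;Y)$. These are relatively compact in $C([0,T];X)$, and $\partial\Psi$ is demiclosed.

Given $u\in\sH$, we put
\[
w:=S(u),\qquad p:=-u,\qquad q:=M_w(w-\wad),
\]
and we fix an arbitrary multiplier pair $[\varpi,\xi]$. Define $\mathcal L:\sW\to\sV^*$ by
\[
\langle\mathcal L\varphi,\psi\rangle:=\langle\partial_t\varphi,\psi\rangle+\nu^2(\nabla\varphi,\nabla\psi)+(g'(w)\varphi,\psi).
\]
If $p\in\sV$, we define $\zeta\in\sW^*$ by
\begin{equation}\label{zeta}
\langle\mathcal L\varphi,p\rangle+\langle\zeta,\varphi\rangle=(q,\varphi)\qquad\text{for all }\varphi\in\sW.
\end{equation}
This is the weak form of $-\partial_tp-\nu^2\Delta p+g'(w)p+\zeta=q$ with zero Neumann and terminal data. Finally, let
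\[
B:=\frac1{|\nabla w|}\Bigl(\mathrm{Id}-\frac{\nabla w\otimes\nabla w}{|\nabla w|^2}\Bigr)\ \text{ on }\{\nabla w\ne0\},\qquad B:=0\ \text{ on }\{\nabla w=0\}.
\]
Note that $B\equiv0$ if $N=1$.

\begin{defn}
A function $\varphi\in\sV$ is \emph{critical} if, almost everywhere,
\begin{equation}\label{crit}
\varpi\cdot\nabla\varphi=|\nabla\varphi|\ \text{ on }\{\nabla w=0\},\qquad w\varphi\le0\ \text{ on }\{|w|=1\},\qquad\xi\varphi=0.
\end{equation}
The cone $\sC$ consists of all critical $\varphi\in\sW$ such that $|w+\lambda\varphi|\le1$ a.e.\ for some $\lambda>0$, and
\begin{equation}\label{dphi}
\int_{\{\nabla w\ne0\}}\frac{d_\varphi^2}{|\nabla w|}\,dxdt<\infty,\qquad\text{where }d_\varphi:=\dist\bigl(\nabla\varphi,[0,\infty)\nabla w\bigr).
\end{equation}
\end{defn}

The complementarity and sign conditions for (OP) will all come from one inequality.

\begin{kTh}
Assume (A1) and (A2), and let $u$ be stationary. Then $p\in\sV$. Moreover, let $\varphi\in\sW$, $\vartheta\in\sH$, $\bfm\in[\sH]^N$, and put $v_\lambda:=w+\lambda\varphi$. Suppose that, for all small $\lambda>0$, there are measurable fields $\varpi_\lambda$ with
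\[
|\varpi_\lambda|\le1\quad\text{and}\quad\xi+\lambda\vartheta\in\dI(v_\lambda)\quad\text{a.e.\ in }Q,
\]
and that $(\varpi_\lambda-\varpi)/\lambda\to\bfm$ in $[\sH]^N$ as $\lambda\downarrow0$. Put
\[
\Gamma_\lambda:=\frac1{\lambda^2}\int_Q\bigl(|\nabla v_\lambda|-\varpi_\lambda\cdot\nabla v_\lambda\bigr)dxdt,
\]
and suppose that $\Gamma:=\limsup_{\lambda\downarrow0}\Gamma_\lambda<\infty$. Then
\begin{equation}\label{key}
(\bfm,\nabla p)+(\vartheta,p)\le\langle\zeta,\varphi\rangle+C|q|_\sH\sqrt\Gamma,
\end{equation}
where $C$ depends only on $T$, $\nu$ and $C_g$.
\end{kTh}

\begin{mTh}[Optimality system]\label{T1}
Assume (A1) and (A2). Every stationary control, and hence every locally optimal control, has the following properties.
\begin{description}
\item[\textmd{(I-A)}] $p\in\sV$, $\ |p|_{L^\infty(t,T;X)}\le C|q|_{L^1(t,T;X)}$ for $0\le t<T$, and
\[
\int_QB\nabla p\cdot\nabla p\,dxdt\le C|q|_\sH^2 .
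\]
\item[\textmd{(I-B)}] $p$ is critical. In particular, $\nabla p=0$ a.e.\ on $\{|\varpi|<1\}$, and $p=0$ a.e.\ on $\{\xi\ne0\}$.
\item[\textmd{(I-C)}] For every $\varphi\in\sC$, the function $B\nabla p\cdot\nabla\varphi$ is integrable, and
\[
\langle\zeta,\varphi\rangle\ge\int_QB\nabla p\cdot\nabla\varphi\,dxdt.
\]
\end{description}
\end{mTh}

For $0<s<T$ we write $Q_s:=(s,T)\times\Omega$.

\begin{mTh}[Regularity and the adjoint equation]\label{T2}
Assume (A1) and (A2), and let $u$ be locally optimal.
\begin{description}
\item[\textmd{(II-A)}] $u=\partial_tw+\partial^\circ\sF(w)$ a.e.\ in $(0,T)$, and
\begin{equation}\label{ham}
\frac{d}{dt}\bigl(|\partial_tw|_X^2-|\partial^\circ\sF(w)|_X^2\bigr)=2(q,\partial_tw)_X\quad\text{in }\mathscr D'(0,T).
\end{equation}
\item[\textmd{(II-B)}] $\partial_tw$ and $\partial^\circ\sF(w)$ belong to $L^\infty(s,T;X)\cap L^2(s,T;Y)$ for every $s\in(0,T)$, and also for $s=0$ if $w_0\in D(\partial\Psi)$.
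\item[\textmd{(II-C)}] Assume (A3) in addition. Then $u\in L^\infty(Q)$, and $\partial_tw,\partial^\circ\sF(w)\in L^\infty(Q_s)$ for every $s\in(0,T)$. The gradient $\nabla w$ is continuous in $Q$. In the open set $\{\nabla w\ne0\}$ we have $\zeta=-\dv(B\nabla p)$, that is,
\begin{equation}\label{adj}
-\partial_tp-\dv\bigl(\nu^2\nabla p+B\nabla p\bigr)+g'(w)p=M_w(w-\wad)
\end{equation}
in the sense of distributions.
\end{description}
\end{mTh}

\begin{mTh}[One space dimension]\label{T3}
Let $N=1$, assume (A1) and (A2), and let $u$ be locally optimal.
\begin{description}
\item[\textmd{(III-A)}] $\partial_tw,\partial_x^2w\in L^\infty(Q_s)$ for every $s\in(0,T)$, and $w,\partial_xw$ are continuous on $(0,T]\times\overline\Omega$. Let $Z$ be the zero set of $\partial_xw$ in $(0,T]\times\overline\Omega$. Then $\spt\zeta\subset Z$, where $\zeta$ is regarded as a distribution in $Q$, and $\partial_xp=0$ a.e.\ on $Z$.
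\item[\textmd{(III-B)}] For a.e.\ $t$ and every facet $F$ of $w(t)$ of positive length, $\partial_tw(t)$ is constant on $F$, and $u(t)=\partial_tw(t)+\Lambda_F$ there. If $F$ is extremal and $c\in\Omega$ is an endpoint of $F$, then
\begin{equation}\label{edge}
-\nu^2\lim_{x\to c,\ x\notin F}\partial_x^2w(t,x)=\Lambda_F-g(w(t)_F)\ne0.
\end{equation}
This value is $\kappa_F/|F|$ when $|w(t)_F|<1$. For each $s\in(0,T)$ there is $c_s>0$ such that, for a.e.\ $t>s$, all extremal facets of $w(t)$ have length at least $c_s$.
\item[\textmd{(III-C)}] Let $\varphi\in C^2(\overline Q)$ vanish near $t=0$ and satisfy
\begin{equation}\label{crit1}
\pm\partial_x\varphi\le0\ \text{ on }Z\cap\spt(1\mp\varpi),\quad w\varphi\le0\ \text{ on }\{|w|=1\},\quad\xi\varphi=0\ \text{ a.e.},
\end{equation}
where $\spt$ is the essential support in $\overline Q$, and the inequalities hold at every point of the indicated sets. Then $\langle\zeta,\varphi\rangle\ge0$. In particular, $\langle\zeta,\varphi\rangle=0$ if $\partial_x\varphi=0$ on $Z$ and $\varphi=0$ on $\{|w|=1\}$.
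\end{description}
\end{mTh}

\begin{rem}
The bounds on $\partial_tw$ and $\partial_x^2w$ in (III-A) cannot be improved to continuity. By \eqref{edge}, $\partial_x^2w(t)$ has a jump for a.e.\ $t$ at which $w(t)$ is nonconstant. If $g\equiv-1$, $w_0\equiv0$, $T>1$ and $\wad=\min\{t,1\}$, then $u=0$ is optimal, its state is $\wad$, and $\partial_tw$ has a jump.
\end{rem}

We turn to the problem of \cite{K}. Let $N=1$, $n\in\mathbb N$, $\tau:=T/n$, $\mathbb X:=[X]^n$, $\mathbb Y:=[Y]^n$ and $\wad\in\mathbb X$. We assume that
\begin{equation}\label{step}
\tau g'>-1\quad\text{on }[-1,1],
\end{equation}
which follows from the step size restriction in \cite{K}. For $u\in\mathbb X$, the scheme
\[
\tau^{-1}(w_i-w_{i-1})+\partial\sF(w_i)\ni u_i,\qquad i=1,\dots,n,
\]
has a unique solution, since each step is a strictly convex minimization. The cost is $\cJ_\tau(u):=\frac{M_w}2|w-\wad|_{\mathbb X}^2+\frac12|u|_{\mathbb X}^2$.

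Fix multiplier pairs $[\varpi_i,\xi_i]$ as in Lemma \ref{L1}. Let $\cK_i$ be the closed convex cone of all $\varphi\in Y$ that satisfy \eqref{crit} with $w_i,\varpi_i,\xi_i$. Put $p_i:=-u_i$, $p_{n+1}:=0$, $q_i:=M_w(w_i-\wad_i)$, and
\[
\mathfrak a_i(\varphi,\psi):=\int_\Omega\bigl((\tau^{-1}+g'(w_i))\varphi\psi+\nu^2\partial_x\varphi\,\partial_x\psi\bigr)dx.
\]
If $p\in\mathbb Y$, define $\zeta_i\in Y^*$, as in \cite{K}, by
\begin{equation}\label{zetai}
\mathfrak a_i(p_i,\varphi)+\langle\zeta_i,\varphi\rangle=(q_i+\tau^{-1}p_{i+1},\varphi)\qquad\text{for all }\varphi\in Y.
\end{equation}

\begin{mTh}[The time-discrete problem]\label{T4}
Let $N=1$ and $\wad\in\mathbb X$, and assume (A1) and \eqref{step}. Then $\cJ_\tau$ is directionally differentiable at every $u\in\mathbb X$, and the following are equivalent.
\begin{description}
\item[\textmd{(IV-A)}] $\cJ_\tau'(u;h)\ge0$ for all $h\in\mathbb X$.
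\item[\textmd{(IV-B)}] For $i=1,\dots,n$, we have $p_i\in\cK_i$, and $\langle\zeta_i,\varphi\rangle\ge0$ for all $\varphi\in\cK_i$.
\end{description}
In particular, every local minimizer of $\cJ_\tau$ satisfies (IV-B).
\end{mTh}

\begin{rem}
If $\varphi\in Y$ vanishes on $\{\partial_xw_i=0\}$, then $\pm\varphi\in\cK_i$, so (IV-B) gives $\langle\zeta_i,\varphi\rangle=0$. Taking $\varphi=\gamma_0(\partial_xw_i)\psi$ with $\psi\in Y$, we recover the conclusion of \cite[Main Theorem 5]{K}. It now holds for every local minimizer, and for every Lipschitz function $\gamma_0$ with $\gamma_0(0)=0$.
\end{rem}

\section{Proof of Key-Theorem}

For $h\in\sH$, put $\chi_\lambda:=(S(u+\lambda h)-w)/\lambda$. By Lemma \ref{L2} (i),
\[
\lambda^{-1}\bigl(\cJ(u+\lambda h)-\cJ(u)\bigr)=(q,\chi_\lambda)-(p,h)+O(\lambda).
\]
Stationarity therefore means that
\begin{equation}\label{stat}
(p,h)\le\liminf_{\lambda\downarrow0}\,(q,\chi_\lambda)\qquad\text{for all }h\in\sH.
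\end{equation}
Applying this to $\pm h$ and using Lemma \ref{L2} (i) again, we get $|(p,h)|\le C|q|_\sH|h|_{\sV^*}$. Since $\sH$ is dense in $\sV^*$, it follows that $p\in\sV$.

Next, define $h_*\in\sV^*$ by
\[
\langle h_*,\psi\rangle:=\langle\mathcal L\varphi,\psi\rangle+(\bfm,\nabla\psi)+(\vartheta,\psi).
\]
By dominated convergence, $(g(v_\lambda)-g(w))/\lambda\to g'(w)\varphi$ in $\sH$. The equation for $w$ then shows that
\begin{equation}\label{approx}
\langle\partial_tv_\lambda,\psi\rangle+(\varpi_\lambda+\nu^2\nabla v_\lambda,\nabla\psi)+(\xi+\lambda\vartheta+g(v_\lambda),\psi)=\langle u+\lambda h_\lambda,\psi\rangle
\end{equation}
for all $\psi\in\sV$, where $h_\lambda\to h_*$ in $\sV^*$.

Fix $h\in\sH$. Let $\hat w:=S(u+\lambda h)$, with multiplier pair $[\hat\varpi,\hat\xi]$, and let
\[
y:=\hat w-v_\lambda=\lambda(\chi_\lambda-\varphi)\in\sW.
\]
By monotonicity, $(\hat\xi-\xi-\lambda\vartheta)y\ge0$. Since $|\varpi_\lambda|\le1$ and $\hat\varpi\in\Sgn(\nabla\hat w)$,
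\begin{align*}
(\hat\varpi-\varpi_\lambda)\cdot\nabla y
&=\bigl(|\nabla\hat w|-\varpi_\lambda\cdot\nabla\hat w\bigr)-\hat\varpi\cdot\nabla v_\lambda+\varpi_\lambda\cdot\nabla v_\lambda\\
&\ge-\bigl(|\nabla v_\lambda|-\varpi_\lambda\cdot\nabla v_\lambda\bigr).
\end{align*}
Subtract \eqref{approx} from the equation for $\hat w$, and test with $y\one_{(0,t)}$. The integrand of $\Gamma_\lambda$ is nonnegative, so we obtain
\[
\tfrac12|y(t)|_X^2+\nu^2\int_0^t|\nabla y|_X^2\,ds\le\int_0^t\bigl(C_g|y|_X^2+\lambda|h-h_\lambda|_{Y^*}|y|_Y\bigr)ds+\lambda^2\Gamma_\lambda.
\]
Young's inequality and Gronwall's lemma give $|\chi_\lambda-\varphi|_\sH\le C(|h-h_\lambda|_{\sV^*}+\sqrt{\Gamma_\lambda})$. By \eqref{stat},
\[
(p,h)\le(q,\varphi)+C|q|_\sH\bigl(|h-h_*|_{\sV^*}+\sqrt\Gamma\bigr).
\]
Since $p\in\sV$, we may let $h\to h_*$ in $\sV^*$. This gives $\langle h_*,p\rangle\le(q,\varphi)+C|q|_\sH\sqrt\Gamma$, which is \eqref{key} by \eqref{zeta}.\qed

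\section{Proof of Main Theorem \ref{T1}}

\paragraph{Proof of (I-A).}
We already know that $p\in\sV$. If $h=0$ on $(0,t)$, then $\chi_\lambda=0$ on $[0,t]$. Thus \eqref{stat} and Lemma \ref{L2} (i) give $|(p,h)|\le C|q|_{L^1(t,T;X)}|h|_{L^1(t,T;X)}$, and the first estimate follows by duality.

Let $P_k:=\{|\nabla w|\ge1/k\}$, and let $b_k:=\int_{P_k}B\nabla p\cdot\nabla p\,dxdt$, which is finite. We apply the Key-Theorem with $\varphi=\vartheta=0$ and
\[
\bfm:=\one_{P_k}B\nabla p,\qquad\varpi_\lambda:=\frac{\varpi+\lambda\bfm}{\sqrt{1+\lambda^2|\bfm|^2}}.
\]
On $P_k$ we have $|\varpi|=1$ and $\bfm\cdot\varpi=0$. Hence $\varpi_\lambda$ is the projection of $\varpi+\lambda\bfm$ onto the unit ball, and $|\varpi_\lambda-\varpi|\le\lambda|\bfm|$. Dominated convergence gives $(\varpi_\lambda-\varpi)/\lambda\to\bfm$ in $[\sH]^N$. Moreover,
\[
|\nabla w|-\varpi_\lambda\cdot\nabla w=|\nabla w|\bigl(1-(1+\lambda^2|\bfm|^2)^{-1/2}\bigr)\le\tfrac{\lambda^2}2|\nabla w||\bfm|^2=\tfrac{\lambda^2}2\one_{P_k}B\nabla p\cdot\nabla p.
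\]
So $\Gamma\le b_k/2$, and \eqref{key} yields $b_k\le C|q|_\sH\sqrt{b_k}$. We conclude by letting $k\to\infty$.

\paragraph{Proof of (I-B).}
Take $\varphi=0$ and $\varpi_\lambda:=\varpi+\lambda\bfm$, with
\[
\bfm:=\one_{\{\nabla w=0,\ \nabla p\ne0\}}\Bigl(\frac{\nabla p}{|\nabla p|}-\varpi\Bigr),\qquad\vartheta:=\xi\operatorname{sign}(\xi p)+w\one_{\{|w|=1,\ wp>0\}}.
\]
For $\lambda\le1$ we have $\varpi_\lambda\in\Sgn(\nabla w)$ and $\xi+\lambda\vartheta\in\dI(w)$. Thus $\Gamma=0$, and \eqref{key} reads
\[
\int_{\{\nabla w=0\}}\bigl(|\nabla p|-\varpi\cdot\nabla p\bigr)dxdt+\int_Q|\xi p|\,dxdt+\int_{\{|w|=1\}}\max\{wp,0\}\,dxdt\le0.
\]
All three integrands are nonnegative, so they vanish a.e.

\paragraph{Proof of (I-C).}
For $a,b\in\R^N$ with $a\ne0$, and $\omega:=a/|a|$, we have
\begin{equation}\label{elem}
|a+b|-\omega\cdot(a+b)\le\frac{\dist(b,[0,\infty)a)^2}{2|a|}.
\end{equation}
To see this, write $b=s\omega+c$, where $s\ge0$ and $|c|$ is the distance in question, and put $a':=a+s\omega$. Then
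\[
|a'+c|\le\frac{|a'+c|^2+|a'|^2}{2|a'|}=\omega\cdot(a'+c)+\frac{|c|^2}{2|a'|},\qquad|a'|\ge|a|.
\]

Let $\varphi\in\sC$. Since $B\nabla\varphi\cdot\nabla\varphi\le d_\varphi^2/|\nabla w|$ on $\{\nabla w\ne0\}$, the integrability of $B\nabla p\cdot\nabla\varphi$ follows from \eqref{dphi}, (I-A) and the Cauchy--Schwarz inequality. For small $\lambda$ we have $|v_\lambda|\le1$, and $\xi\varphi=0$ gives $\xi\in\dI(v_\lambda)$. So we may take $\vartheta=0$.

Put $E_k:=P_k\cap\{|\nabla\varphi|\le k\}$. For $\lambda<1/(2k^2)$, let $\varpi_\lambda:=\nabla v_\lambda/|\nabla v_\lambda|$ on $E_k$, and $\varpi_\lambda:=\varpi$ elsewhere. Then $(\varpi_\lambda-\varpi)/\lambda\to\one_{E_k}B\nabla\varphi$ uniformly. The integrand of $\Gamma_\lambda$ vanishes on $E_k$. It also vanishes on $\{\nabla w=0\}$, because $\varphi$ is critical. On the remaining set we use \eqref{elem}. Thus \eqref{key} gives
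\[
\int_{E_k}B\nabla\varphi\cdot\nabla p\,dxdt\le\langle\zeta,\varphi\rangle+C|q|_\sH\Bigl(\int_{\{\nabla w\ne0\}\setminus E_k}\frac{d_\varphi^2}{|\nabla w|}\,dxdt\Bigr)^{1/2}.
\]
The last term tends to $0$ as $k\to\infty$, by \eqref{dphi}. This proves (I-C).\qed

\section{Proof of Main Theorem \ref{T2}}

Put $e:=u-\partial_tw$, so that $e(t)\in\partial\sF(w(t))$ for a.e.\ $t$.

\paragraph{Proof of (II-A).}
We first vary the control while keeping the state fixed; a similar reduction is used for the elliptic obstacle problem in \cite{CW}. Let $e^\circ(t):=\partial^\circ\sF(w(t))$. For $z\in D(\partial\Psi)$, the Yosida approximations of the operator $\partial\Psi(\cdot)+g(z)$ give
\[
\partial^\circ\sF(z)=\lim_{\delta\downarrow0}\delta^{-1}\bigl(z-(\mathrm{Id}+\delta\partial\Psi)^{-1}(z-\delta g(z))\bigr);
\]
see \cite[Proposition 2.6]{B}. Hence $e^\circ$ is measurable. Also $|e^\circ(t)|_X\le|e(t)|_X$, so $e^\circ\in\sH$.

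The sets $\partial\sF(w(t))$ are convex, so $S(u+\lambda(e^\circ-e))=w$ for $0\le\lambda\le1$. Thus \eqref{stat} gives $(u,e^\circ-e)\ge0$. By \eqref{chain}, $(\partial_tw,e^\circ-e)=0$. It follows that $(e,e^\circ-e)\ge0$, and hence $|e|_\sH\le|e^\circ|_\sH$. This forces $e=e^\circ$.

Identity \eqref{ham} follows from the classical inner variation of du Bois-Reymond. Let $\theta\in C_c^\infty(0,T)$ and $\phi_\lambda(t):=t+\lambda\theta(t)$, with $|\lambda|$ small. Then $w\circ\phi_\lambda=S(u_\lambda)$, where
\[
u_\lambda:=\phi_\lambda'\,(\partial_tw)\circ\phi_\lambda+e\circ\phi_\lambda\to u\quad\text{in }\sH\text{ as }\lambda\to0.
\]
With $a_\lambda:=\phi_\lambda'\circ\phi_\lambda^{-1}=1+\lambda\theta'+O(\lambda^2)$, a change of variables gives
\[
|u_\lambda|_\sH^2=\int_0^T\bigl(a_\lambda|\partial_tw|_X^2+2(\partial_tw,e)_X+a_\lambda^{-1}|e|_X^2\bigr)dt.
\]
Moreover, $(w\circ\phi_\lambda-w)/\lambda\to\theta\partial_tw$ in $\sH$. The derivative of $\cJ(u_\lambda)$ at $\lambda=0$ must vanish, so
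\[
\frac12\int_0^T\theta'\bigl(|\partial_tw|_X^2-|e|_X^2\bigr)dt+\int_0^T\theta\,(q,\partial_tw)_X\,dt=0.
\]
This is \eqref{ham}.

\paragraph{Proof of (II-B).}
Put $\tilde u:=e-\partial_tw$. Then
\begin{equation}\label{half}
\partial_tw=\tfrac12(u-\tilde u),\qquad e=\tfrac12(u+\tilde u).
\end{equation}
In view of (I-A), it suffices to estimate $\tilde u$. Fix $s\in[0,T)$ with $w(s)\in D(\partial\Psi)$, which holds for a.e.\ $s$, and put $e_s:=\partial^\circ\sF(w(s))$. Below, space-time inner products are taken over $(s,T)\times\Omega$.

Let $h\in L^2(s,T;X)$ and $\lambda\ge0$. Since $w(T)\in D(\Psi)$, Proposition \ref{P1} in the variable $T-t$ gives a unique solution of
\[
-\partial_tv_\lambda+\partial\sF(v_\lambda)\ni\tilde u+\lambda h\ \text{ in }(s,T),\qquad v_\lambda(T)=w(T).
\]
For $\lambda=0$ this solution is $w$. Put $y_\lambda:=v_\lambda-w$. Lemma \ref{L2} applies to $y_\lambda$ in reversed time, and in particular $|y_\lambda|_{C([s,T];X)}=O(\lambda)$. Put $e_\lambda:=\tilde u+\lambda h+\partial_tv_\lambda\in\partial\sF(v_\lambda)$, and define the competitor
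\[
u_\lambda:=u\ \text{ on }(0,s),\qquad u_\lambda:=e_\lambda+\partial_tv_\lambda\ \text{ on }(s,T).
\]

We first estimate its norm. By \eqref{chain}, on $(s,T)$,
\[
|u_\lambda|_X^2-|\tilde u+\lambda h|_X^2=4(e_\lambda,\partial_tv_\lambda)_X=4\frac d{dt}\sF(v_\lambda).
\]
Integrate this identity, and subtract the same identity for $\lambda=0$. The terms at time $T$ cancel, and \eqref{semi} gives
\begin{align}
\tfrac12|u_\lambda|_\sH^2-\tfrac12|u|_\sH^2
&=\lambda(\tilde u,h)+\tfrac{\lambda^2}2(h,h)+2\sF(w(s))-2\sF(v_\lambda(s))\nonumber\\
&\le\lambda(\tilde u,h)+2|e_s|_X|y_\lambda(s)|_X+O(\lambda^2).\label{cost}
\end{align}
In particular, $\limsup_{\lambda\downarrow0}|u_\lambda|_\sH\le|u|_\sH$. On $(s,T)$, the difference $u_\lambda-u=\lambda h+2\partial_ty_\lambda$ tends to $0$ in distributions. Hence $u_\lambda\to u$ weakly in $\sH$, and the norm bound makes the convergence strong. Local optimality now gives $\cJ(u_\lambda)\ge\cJ(u)$ for small $\lambda$.

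The state $S(u_\lambda)$ equals $w$ on $[0,s]$. On $[s,T]$, both $S(u_\lambda)$ and $v_\lambda$ solve the forward equation with forcing term $u_\lambda$, and their values at $s$ are $w(s)$ and $w(s)+y_\lambda(s)$. By Lemma \ref{L2} (i),
\[
|S(u_\lambda)-w-y_\lambda|_{C([s,T];X)}\le C|y_\lambda(s)|_X.
\]
So the tracking term increases by at most $(q,y_\lambda)+C|q|_\sH|y_\lambda(s)|_X+O(\lambda^2)$. Adding \eqref{cost} and dividing by $\lambda$, we find
\begin{equation}\label{rev}
-(\tilde u,h)\le\limsup_{\lambda\downarrow0}\frac1\lambda\Bigl(|(q,y_\lambda)|+\bigl(2|e_s|_X+C|q|_\sH\bigr)|y_\lambda(s)|_X\Bigr).
\end{equation}
Apply this to $\pm h$, and use Lemma \ref{L2} (i) in reversed time. We get $|(\tilde u,h)|\le C_s|h|_E$ for $E=L^2(s,T;Y^*)$ and for $E=L^1(s,T;X)$. Thus $\tilde u\in L^2(s,T;Y)\cap L^\infty(s,T;X)$. Since $s$ can be taken arbitrarily small, and equal to $0$ if $w_0\in D(\partial\Psi)$, (II-B) follows from \eqref{half}.

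\paragraph{Proof of (II-C).}
By (A3), $q\in L^r(Q)$, and the conjugate exponent satisfies $r'<1+2/N$. Hence \eqref{stat} and Lemma \ref{L2} (ii) give $|(p,h)|\le C|q|_{L^r(Q)}|h|_{L^1(Q)}$. So $u\in L^\infty(Q)$.

Given $s'\in(0,T)$, choose $s<s'$ as above, and let $h$ vanish on $(s,s')$. In reversed time, Lemma \ref{L2} (ii) gives
\[
|y_\lambda|_{L^{r'}((s,T)\times\Omega)}+|y_\lambda(s)|_X\le C\bigl(1+(s'-s)^{-N/4}\bigr)\lambda|h|_{L^1(Q_{s'})}.
\]
By \eqref{rev}, $\tilde u\in L^\infty(Q_{s'})$. By \eqref{half}, the same holds for $\partial_tw$ and $e$.

Since $e-g(w)$ is bounded on $Q_{s'}$, Lemma \ref{L1} provides a multiplier pair $[\varpi',\xi']$ on $Q_{s'}$ with $\xi'$ bounded. Then
\[
\partial_tw-\dv(\varpi'+\nu^2\nabla w)=u-g(w)-\xi'\in L^\infty(Q_{s'}).
\]
For $N\ge2$, Proposition \ref{P2} shows that $\nabla w$ is continuous in $Q_{s'}$. For $N=1$, Lemma \ref{L3} gives
\begin{equation}\label{wxx}
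\nu^2|\partial_x^2w|\le|e-g(w)|\quad\text{a.e.\ in }Q.
\end{equation}
In that case $w\in C([s',T];X)\cap L^\infty(s',T;H^2(\Omega))$, and the compact embedding $H^2(\Omega)\subset C^1(\overline\Omega)$ yields
\begin{equation}\label{C1}
w\in C([s',T];C^1(\overline\Omega)).
\end{equation}

As $s'$ is arbitrary, in every dimension $\nabla w$ is continuous in $Q$ and $w$ is locally Lipschitz there. A point of $Q$ with $|w|=1$ is a spatial extremum of $w$. Therefore $|w|<1$ on the open set $P:=\{\nabla w\ne0\}$. If $\varphi\in C_c^\infty(P)$, then $|\nabla w|$ and $1-|w|$ have positive lower bounds on $\spt\varphi$. Thus $\pm\varphi\in\sC$, and (I-C) holds with equality. Together with \eqref{zeta}, this is \eqref{adj}.\qed

\section{Proof of Main Theorem \ref{T3}}

Since $N=1$, (A3) holds and Main Theorem \ref{T2} applies in full. We keep the notation $e=\partial^\circ\sF(w)$.

\paragraph{Proof of (III-A).}
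The regularity follows from (II-C), \eqref{wxx} and \eqref{C1}. The inclusion $\spt\zeta\subset Z$ follows from (II-C), since $B\equiv0$.

By (II-B) and \eqref{wxx}, $\partial_xw\in H^1(Q_s)$ for every $s>0$. The derivatives of a Sobolev function vanish a.e.\ on each level set, so $\partial_x\partial_tw=0$ a.e.\ on $Z$. For a.e.\ $t$, the function $e(t)-g(w(t))$ belongs to $Y$. By Lemma \ref{L3}, outside a null set it takes only finitely many values on $\{\partial_xw(t)=0\}$. Its derivative therefore vanishes a.e.\ on this set, and so does $\partial_xg(w(t))$. Hence $\partial_xp=-\partial_x\partial_tw-\partial_xe=0$ a.e.\ on $Z$.

\paragraph{Proof of (III-B).}
The first assertion follows from $\partial_x\partial_tw=0$ a.e.\ on $Z$, together with (II-A) and Lemma \ref{L3}.

Fix $t$ with $e(t)\in Y\subset C(\overline\Omega)$, and let $F$ be an extremal facet of $w(t)$. The extremal facets are finitely many disjoint closed intervals. Outside them, $-\nu^2\partial_x^2w(t)$ coincides with the continuous function $e(t)-g(w(t))$. On $F$, this function equals $\Lambda_F-g(w(t)_F)$. This proves the equality in \eqref{edge}.

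By \eqref{Lam}, $\Lambda_F-g(w(t)_F)=\kappa_F/|F|+\xi_F$ with $\xi_F\in\dI(w(t)_F)$. We have $\kappa_F\xi_F\ge0$, because $\kappa_Fw(t)_F>0$ whenever $|w(t)_F|=1$. Hence
\[
\frac1{|F|}\le|\Lambda_F-g(w(t)_F)|\le|e(t)-g(w(t))|_{L^\infty(\Omega)}.
\]
The first inequality shows that the value in \eqref{edge} is nonzero. The bound on $|F|$ follows from $e\in L^\infty(Q_s)$.

\paragraph{Proof of (III-C).}
For $\varepsilon>0$, define
\[
\psi_\varepsilon(t,x):=\varphi(t,-L)+\int_{-L}^x\rho_\varepsilon(\partial_x\varphi(t,x'))\,dx',\qquad\varphi_\varepsilon:=\rho_{3L\varepsilon}(\psi_\varepsilon).
\]
Then $|\psi_\varepsilon-\varphi|\le2L\varepsilon$. The functions $\varphi_\varepsilon$ vanish near $t=0$, are uniformly Lipschitz, and converge uniformly to $\varphi$. So $\varphi_\varepsilon\to\varphi$ weakly in $\sW$. By (I-C), it suffices to show that $\varphi_\varepsilon\in\sC$.

The set $\{\pm\varphi_\varepsilon>0\}$ lies in $\{\pm\varphi\ge L\varepsilon\}$, which is a compact subset of $(0,T]\times\overline\Omega$. On this compact set, \eqref{crit1} gives $\xi=0$ a.e.\ and $\pm w<1$. By the continuity of $w$, we conclude that $\xi\varphi_\varepsilon=0$ and that $|w+\lambda\varphi_\varepsilon|\le1$ for small $\lambda>0$.

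Almost everywhere, $\partial_x\varphi_\varepsilon$ equals either $0$ or $\rho_\varepsilon(\partial_x\varphi)$. So, up to a null set, $\{\pm\partial_x\varphi_\varepsilon>0\}$ lies in the compact set $A_\pm:=\{\pm\partial_x\varphi\ge\varepsilon\}$. By \eqref{crit1}, the compact set $A_\pm\cap\spt(1\mp\varpi)$ does not meet $Z$, so $|\partial_xw|\ge c>0$ on it. On the rest of $A_\pm$ we have $\varpi=\pm1$ a.e. Thus, at a.e.\ point of $Q$,
\[
\varpi\,\partial_x\varphi_\varepsilon=|\partial_x\varphi_\varepsilon|\qquad\text{or}\qquad|\partial_xw|\ge c.
\]
This gives the first condition in \eqref{crit}. It also gives \eqref{dphi}, since $d_{\varphi_\varepsilon}=0$ in the first case. Hence $\varphi_\varepsilon\in\sC$. The last assertion of (III-C) follows by applying the inequality to $\pm\varphi$.\qed

\section{Proof of Main Theorem \ref{T4}}

We follow the method of Mignot \cite{M} and Haraux \cite{H}. The point specific to our problem is Step 1, where both singular terms have to be handled together. For $v\in Y$ with $|v|\le1$, put
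\[
D_i(v):=\int_\Omega\bigl(|\partial_xv|-\varpi_i\partial_xv\bigr)dx+\int_\Omega\xi_i(w_i-v)\,dx.
\]
Both integrands are nonnegative. Let $\mathcal R_i$ be the set of $\varphi\in Y$ such that $|w_i+\lambda\varphi|\le1$ and $D_i(w_i+\lambda\varphi)=0$ for all small $\lambda>0$. Note that $0\in\mathcal R_i$.

\paragraph{Step 1: every $\varphi\in\cK_i$ is a weak limit in $Y$ of elements of $\mathcal R_i$.}
The set $\{|w_i|=1\}$ is a union of intervals of positive length, so $w_i\varphi\le0$ at each of its points. Put
\begin{gather*}
E_k:=\{\partial_xw_i=0\}\cup\{|\partial_x\varphi|\le k|\partial_xw_i|\},\qquad\psi_k(x):=\varphi(-L)+\int_{-L}^x\one_{E_k}\partial_x\varphi\,dx',\\
\varepsilon_k:=2|\psi_k-\varphi|_{C(\overline\Omega)}+1/k,\qquad\varphi_k:=\rho_{\varepsilon_k}(\psi_k).
\end{gather*}
Then $\psi_k\to\varphi$ in $Y$ and $\varepsilon_k\to0$, so $\varphi_k\to\varphi$ weakly in $Y$.

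The set $\{\pm\varphi_k>0\}$ lies in the compact set $\{\pm\varphi\ge\varepsilon_k/2\}$, on which $\pm w_i<1$ and $\xi_i=0$ a.e. Hence $\xi_i\varphi_k=0$, and $|w_i+\lambda\varphi_k|\le1$ for small $\lambda$. Almost everywhere, $\partial_x\varphi_k$ equals $0$ or $\one_{E_k}\partial_x\varphi$. Hence $\varpi_i\in\Sgn(\partial_xw_i+\lambda\partial_x\varphi_k)$ for $\lambda\le1/k$. Thus $\varphi_k\in\mathcal R_i$.

\paragraph{Step 2: the directional derivative.}
By \eqref{step}, the forms $\mathfrak a_i$ are coercive on $Y$. So for $h\in\mathbb Y^*$, the system
\begin{equation}\label{VI}
\chi_i\in\cK_i,\qquad\mathfrak a_i(\chi_i,\varphi-\chi_i)\ge\langle h_i+\tau^{-1}\chi_{i-1},\varphi-\chi_i\rangle\quad\text{for all }\varphi\in\cK_i,
\end{equation}
with $\chi_0=0$ and $i=1,\dots,n$, has a unique solution $\chi(h)$. The map $\chi:\mathbb Y^*\to\mathbb Y$ is Lipschitz, and $\chi(0)=0$.

Let $h\in\mathbb X$, let $w^\lambda$ be the state of $u+\lambda h$, and put $\chi^\lambda:=(w^\lambda-w)/\lambda$. We show by induction on $i$ that $\chi_i^\lambda\to\chi_i(h)$ weakly in $Y$ as $\lambda\downarrow0$. Let $\mathfrak a_i^\lambda$ be the form $\mathfrak a_i$ with $g'(w_i)$ replaced by $\int_0^1g'(w_i+\varsigma\lambda\chi_i^\lambda)\,d\varsigma$. These forms are uniformly coercive.

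For $\varphi\in\mathcal R_i$ and small $\lambda$, test the equations for $w_i^\lambda$ and $w_i$ with $w_i+\lambda\varphi-w_i^\lambda$. In the first equation, estimate the two singular terms by their subgradient inequalities. Subtracting and dividing by $\lambda^2$, we obtain
\begin{equation}\label{VIl}
\mathfrak a_i^\lambda(\chi_i^\lambda,\varphi-\chi_i^\lambda)-(h_i+\tau^{-1}\chi_{i-1}^\lambda,\varphi-\chi_i^\lambda)\ge\lambda^{-2}D_i(w_i^\lambda)\ge0.
\end{equation}
The choice $\varphi=0$ shows that $\chi_i^\lambda$ is bounded in $Y$ and that $D_i(w_i^\lambda)=O(\lambda^2)$. Hence
\[
\int_{\{\partial_xw_i=0\}}\bigl(|\partial_x\chi_i^\lambda|-\varpi_i\partial_x\chi_i^\lambda\bigr)dx+\int_\Omega|\xi_i\chi_i^\lambda|\,dx\le\lambda^{-1}D_i(w_i^\lambda)\to0.
\]
Also $w_i\chi_i^\lambda\le0$ on $\{|w_i|=1\}$. By weak lower semicontinuity, every weak cluster point of $\chi_i^\lambda$ lies in $\cK_i$.

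The coefficients of $\mathfrak a_i^\lambda$ converge uniformly. Passing to the limit in \eqref{VIl}, again by weak lower semicontinuity, we see that the cluster point satisfies the inequality in \eqref{VI} for $\varphi\in\mathcal R_i$. By Step 1 it does so for all $\varphi\in\cK_i$. It therefore equals $\chi_i(h)$, and the induction is complete. Consequently,
\begin{equation}\label{der}
\cJ_\tau'(u;h)=(q,\chi(h))-(p,h).
\end{equation}

\paragraph{Step 3: the equivalence.}
If $p\in\mathbb Y$, then summation of \eqref{zetai} gives, for $\varphi\in\mathbb Y$ and $\varphi_0:=0$,
\begin{equation}\label{sum}
\sum_{i=1}^n\bigl(\mathfrak a_i(\varphi_i,p_i)-\tau^{-1}(\varphi_{i-1},p_i)\bigr)=(q,\varphi)-\sum_{i=1}^n\langle\zeta_i,\varphi_i\rangle.
\end{equation}

Assume (IV-A). By \eqref{der}, $(p,h)\le(q,\chi(h))\le C|h|_{\mathbb Y^*}$ for all $h\in\mathbb X$. Thus $p\in\mathbb Y$, and by density,
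\begin{equation}\label{ext}
\langle h,p\rangle\le(q,\chi(h))\qquad\text{for all }h\in\mathbb Y^*.
\end{equation}
If each $h_i$ is nonpositive on $\cK_i$, then $\chi(h)=0$, and so $\langle h,p\rangle\le0$. The bipolar theorem gives $p_i\in\cK_i$. Given $\varphi_i\in\cK_i$, the choice $h_i:=\mathfrak a_i(\varphi_i,\cdot)-\tau^{-1}(\varphi_{i-1},\cdot)$ gives $\chi(h)=\varphi$. Then \eqref{sum} and \eqref{ext} yield $\sum_i\langle\zeta_i,\varphi_i\rangle\ge0$. Taking all but one of the $\varphi_i$ equal to zero, we obtain (IV-B).

Conversely, assume (IV-B), and let $h\in\mathbb X$ and $\chi=\chi(h)$. Test \eqref{VI} with $\chi_i+p_i\in\cK_i$, and sum over $i$. By \eqref{sum},
\[
(p,h)\le(q,\chi)-\sum_{i=1}^n\langle\zeta_i,\chi_i\rangle\le(q,\chi).
\]
By \eqref{der}, this is (IV-A).\qed

\end{document}
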